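# Error Variances from Covariance Products: A Tight Worst-Case Bound in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krylov subspace estimation obtains the error variances of a linear least-squares estimate from the prior variances and from products with the prior covariance. This paper determines how many such products any method needs. Let $l$ be the dimension, $\kappa$ a bound on the signal-to-noise ratio in operator norm, and $\varepsilon$ the relative accuracy required of every variance. For small $\varepsilon$ and $l\ge(\kappa/\varepsilon)^{30}$, the worst-case cost for adaptive randomized algorithms is $\Theta(\kappa^2\varepsilon^{-2}\log l)$. The cost of the estimate itself grows only as $\sqrt\kappa$, and so does that of the variances if exact samples of the prior are supplied. If the prior covariance has norm at most one and diagonal at least $1/\rho$, with $\rho\ge500$, the factor $\kappa^2$ becomes $\min\{\kappa^2,\sqrt{\kappa\rho}\}$. Finally, a method that never underestimates a variance, as Krylov subspace estimation never does, needs $\Omega(l)$ products in the worst case for four percent accuracy.

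**Key words.** error variances, linear least-squares estimation, Krylov subspaces, matrix-vector complexity

**AMS subject classifications.** 65F10, 65C05, 68Q17, 93E10

## 1. Introduction.

Consider estimating a zero-mean $l$-dimensional random vector $x$ from data $y=Cx+n$, where the noise $n$ is uncorrelated with $x$. Write $\Lambda_x$, $\Lambda_n$, and $\Lambda_y=C\Lambda_xC^T+\Lambda_n$ for the covariances. The best linear estimate is $\Lambda_xC^T\Lambda_y^{-1}y$, and its error variances are

$$\nu_i=(\Lambda_x)_{ii}-(\Lambda_xC^T\Lambda_y^{-1}C\Lambda_x)_{ii},\qquad i=1,\dots,l. \tag{1.1}$$

Schneider and Willsky [14] approximate (1.1) by starting from the prior variances $(\Lambda_x)_{ii}$ and subtracting one term for each conjugate search direction. Each term costs one product with $\Lambda_x$. Their method is fast when few eigenvalues matter, but its iteration count grows with the region being estimated. We ask how much better one can do with the same information.

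For $\kappa\ge1$ and $1\le\rho\le\infty$, let $\mathcal P(l,\kappa,\rho)$ consist of the problems with $\Lambda_n\succ0$ and

$$\|\Lambda_x\|\le1,\qquad \|C^T\Lambda_n^{-1}C\|\le\kappa,\qquad (\Lambda_x)_{ii}\ge1/\rho\ \text{ for all } i. \tag{1.2}$$

The first condition fixes the scale, and the last is vacuous for $\rho=\infty$. For a spatial field, $\rho$ plays the role of the number of grid points in a correlation cell.

An algorithm is given $C$, $\Lambda_n$, the parameters, and the exact diagonal of $\Lambda_x$. It may request products $\Lambda_xv$ for vectors chosen adaptively and at random. All other computation is exact and free. Let $k^*(l,\kappa,\rho,\varepsilon)$ be the least budget of products with which an algorithm can, on each problem in the class, return numbers satisfying

$$|\hat\nu_i-\nu_i|\le\varepsilon\nu_i\quad\text{for all } i \tag{1.3}$$

with probability at least $2/3$.

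After the noise is whitened, $\Lambda_y$ has condition number at most $1+\kappa$. Conjugate gradients therefore solves the system for the estimate with $O(\sqrt\kappa\log(1/\varepsilon))$ products. One might expect the same square root for the variances. We show that in high dimension and for small $\varepsilon$, the worst-case dependence for $\rho=\infty$ is instead $\kappa^2$.

Stochastic estimators of a matrix diagonal are studied in [3, 8]. Adaptive lower bounds for that task were proved by Amsel et al. [1] and, for simultaneous accuracy of all entries, by Liaw et al. [11, Lemma 5.4]. In those results the unknown is the diagonal of the queried matrix, whereas here that diagonal is given. Error variances can also be computed by probing [12] or by sampling the posterior [13]. These methods use a Markov model or a factored precision matrix, which our model does not supply.

Lower bounds involving the condition number are due to Braverman et al. [4], Chewi et al. [5], and Dereziński, Epperly, and Meyer [7]. For positive definite matrices, the strongest have order $\sqrt\kappa\log l$ for the trace of the inverse [5] and $\sqrt\kappa\log(1/\varepsilon)$ for a linear system [7]. The reduction to block Krylov methods in [5, 7] is the closest antecedent of our argument, but two things prevent its use. It needs rotational invariance, which a known diagonal destroys. It also replaces $k$ products by about $k^2$ Krylov vectors, which loses the product of iteration depth and sample count. Sections 4.2 and 4.3 overcome these two obstacles. From earlier work we borrow Gaussian conditioning and likelihood ratios for adaptive queries [4, 15], and hard spectra supported on Chebyshev points [2, 5].

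Section 2 gives two algorithms. Section 3 states the main results, and section 4 proves the lower bounds.

## 2. The variance algorithms.

Throughout, $a\lesssim b$ means that $a$ is at most an absolute constant times $b$. We use three standard facts.

**(F1)** Let $Y_j$ be independent, each a product of two centered Gaussian variables whose standard deviations multiply to at most $\beta_j$. Then, for an absolute $c>0$ [16, Lemma 2.7.7 and Theorem 2.8.1],
$$\mathrm P\Big\{\Big|\sum_j(Y_j-\mathrm EY_j)\Big|>t\Big\}\le2\exp\Big(-c\min\Big\{\frac{t^2}{\sum_j\beta_j^2},\frac t{\max_j\beta_j}\Big\}\Big).$$

**(F2)** For a standard Gaussian $a\times b$ matrix with $a\ge b$, each of the bounds $\sigma_{\max}\le\sqrt a+\sqrt b+t$ and $\sigma_{\min}\ge\sqrt a-\sqrt b-t$ fails with probability at most $e^{-t^2/2}$. Let $\mathrm{GOE}(s)$ denote the symmetric $l\times l$ matrix with independent centered Gaussian entries of variance $s^2$ above the diagonal and $2s^2$ on it. Its norm is at most $3s\sqrt l$ with probability $1-o(1)$ [6].

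**(F3)** Suppose a standard Gaussian vector $g$ is observed through linear functionals, each determined by the earlier observations. Let $\Pi$ project onto their span. Given the observations, $(I-\Pi)g$ is standard Gaussian on $\ker\Pi$. This follows by induction on the number of observations.

Both algorithms use multilevel Monte Carlo [9] over polynomial degrees, an idea applied to traces by Hallman and Troester [10]. In this section $l\ge2$ and $0<\varepsilon\le1/2$. We whiten the noise, so that $\Lambda_n=I$ and $\|C\|^2\le\kappa$.

Let $\mu_i$ be the spectral measure of $\Lambda_x^{1/2}C^TC\Lambda_x^{1/2}$ at the vector $\Lambda_x^{1/2}e_i$. It is supported on $[0,\kappa]$ and has mass $(\Lambda_x)_{ii}$. For any function $f$,

$$(\Lambda_xC^Tf(\Lambda_y)C\Lambda_x)_{ii}=\int tf(1+t)\,d\mu_i(t),\qquad\text{and so}\qquad \nu_i=\int\frac{d\mu_i(t)}{1+t}. \tag{2.1}$$

The Fejér polynomial $\varphi_m$, of degree $m-1$, is defined by $\varphi_m(\sin^2\alpha)=(\sin m\alpha)^2/(m\sin\alpha)^2$. It satisfies $\varphi_m(0)=1$ and, on $[0,1]$,

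$$0\le\varphi_m(u)\le\min\{1,1/(m^2u)\},\qquad \varphi_m(u)-\varphi_{2m}(u)=m^2u\,\varphi_m(u)^2. \tag{2.2}$$

### 2.1. Sampling the error reduction.

The first algorithm keeps the subtractive form of [14]. Below, $c_1$ is a sufficiently large absolute constant.

**Algorithm 2.1.**

1. Let $J$ be the least integer with $4^J\ge4\kappa/\varepsilon$.
2. For $0\le j<J$, draw $N_j=\lceil c_1\kappa^2\varepsilon^{-2}4^{-j}\log l\rceil$ independent copies of
$$b_j=2^j(2\kappa)^{-1/2}\Lambda_xC^T\varphi_{2^j}(\Lambda_y/2\kappa)\,g,\qquad g\sim N(0,I).$$
3. Obtain $\hat\nu_i$ by subtracting from $(\Lambda_x)_{ii}$ the sample mean of $(b_j)_i^2$ for each $j$.

**Proposition 2.2.** *Algorithm 2.1 uses $O(\kappa^2\varepsilon^{-2}\log l)$ products and satisfies* (1.3) *with probability at least $1-l^{-2}$.*

*Proof.* Put $u=(1+t)/2\kappa$. Since $\varphi_1=1$, telescoping (2.2) gives
$$\frac1{2\kappa}\sum_{j<J}4^j\varphi_{2^j}(u)^2=\frac{1-\varphi_{2^J}(u)}{1+t}.$$
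By (2.1), the bias of $\hat\nu_i$ is $\int\frac t{1+t}\varphi_{2^J}(u)\,d\mu_i$. This lies between $0$ and $2\kappa4^{-J}\nu_i\le\varepsilon\nu_i/2$. Similarly,
$$\mathrm E(b_j)_i^2\le\int 4^ju\,\varphi_{2^j}(u)^2d\mu_i\le2\kappa4^{-j}\nu_i.$$

Apply (F1) to all the samples together, with $\beta=2\kappa4^{-j}\nu_i/N_j$ at level $j$. Then $\sum\beta^2\lesssim\varepsilon^2\nu_i^2/(c_1\log l)$ and $\max\beta\lesssim\varepsilon\nu_i/(c_1\log l)$. A deviation above $\varepsilon\nu_i/2$ thus has probability at most $l^{-3}$, and we take a union bound over $i$. The cost is $\sum_j2^jN_j\lesssim\kappa^2\varepsilon^{-2}\log l$. □

### 2.2. Sampling the error.

The second algorithm simulates the estimation error, as in [13], but must construct its own prior samples. Choose a polynomial $p_m$ of degree at most $m$ with $|p_m(u)-\sqrt u|\le1/m$ on $[0,1]$. Truncating the Chebyshev series of the absolute value provides one. Define the polynomial $q_m(w)=(1-\varphi_m(w/2\kappa))/w$. For independent standard Gaussian vectors $g,g'$, the vector
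$$\tilde x^{(m)}=p_m(\Lambda_x)g-\Lambda_xC^Tq_m(\Lambda_y)\big(Cp_m(\Lambda_x)g+g'\big)$$
costs at most $2m$ products.

**Algorithm 2.3** (for $\rho<\infty$).

1. Let $J$ be the least integer with $2^J\ge6/\varepsilon$, and put $m_j=2^j\lceil4\sqrt{\kappa\rho}\,\rceil$.
2. For $0\le j\le J$, average $(\tilde x_i^{(m_j)})^2-(\tilde x_i^{(m_{j-1})})^2$ over $N_j=\lceil c_1\varepsilon^{-2}2^{-3j/2}\log l\rceil$ independent pairs $(g,g')$. Omit the second square when $j=0$.
3. Let $\hat\nu_i$ be the sum of these averages.

**Proposition 2.4.** *Algorithm 2.3 uses $O(\sqrt{\kappa\rho}\,\varepsilon^{-2}\log l)$ products and satisfies* (1.3) *with probability at least $1-l^{-2}$. If $O(\varepsilon^{-2}\log l)$ independent exact samples of $N(0,\Lambda_x)$ are supplied, then $O(\sqrt\kappa\,\varepsilon^{-2}\log l)$ products suffice for every $\rho$.*

*Proof.* Define $\tilde x$ by using $\Lambda_x^{1/2}$ and $\Lambda_y^{-1}$ in place of the two polynomials. Then $\mathrm E\tilde x_i^2=\nu_i$, and
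$$\begin{aligned}\tilde x^{(m)}-\tilde x={}&(I-\Lambda_xC^Tq_m(\Lambda_y)C)(p_m(\Lambda_x)-\Lambda_x^{1/2})g\\&+\Lambda_xC^T\Lambda_y^{-1}\varphi_m(\Lambda_y/2\kappa)(C\Lambda_x^{1/2}g+g').\end{aligned} \tag{2.3}$$
Since $0\le q_m(w)\le1/w$, (2.1) bounds the norm of row $i$ of the first factor by $1+\sqrt{\kappa\nu_i}$. It also bounds the variance of component $i$ of the second term by $2\kappa\nu_i/m^2$, and it gives $\nu_i\ge1/(2\kappa\rho)$. Hence component $i$ of (2.3) has standard deviation at most $4\sqrt{\kappa\rho\nu_i}/m$. For $m=m_j$, this is at most $2^{-j}\sqrt{\nu_i}$.

The bias of $\hat\nu_i$ is therefore at most $3\cdot2^{-J}\nu_i\le\varepsilon\nu_i/2$ in absolute value. Factoring each difference of squares shows that (F1) applies with $\beta\lesssim2^{-j}\nu_i/N_j$. The quantities $\sum\beta^2$ and $\max\beta$ obey the same bounds as in Proposition 2.2. The cost is $O(\sum_jm_jN_j)$, which has the stated order.

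With exact prior samples, the first term of (2.3) is absent, and one can take $m_j=2^j\lceil2\sqrt\kappa\,\rceil$. □

## 3. The main complexity results.

The better of the two algorithms is optimal once the dimension is large.

**Theorem 3.1.** *There are absolute constants $c,c',\varepsilon_0>0$ with the following property. If $\kappa\ge1$, $500\le\rho\le\infty$, $0<\varepsilon\le\varepsilon_0$, and $l\ge(\kappa/\varepsilon)^{30}$, then*

$$c\,\min\{\kappa^2,\sqrt{\kappa\rho}\}\,\frac{\log l}{\varepsilon^2}\ \le\ k^*(l,\kappa,\rho,\varepsilon)\ \le\ c'\,\min\{\kappa^2,\sqrt{\kappa\rho}\}\,\frac{\log l}{\varepsilon^2}. \tag{3.1}$$

*The lower bound holds even when $C=I$, $\Lambda_n=I/\kappa$, and all prior variances equal one known number.*

The quadratic branch applies when $\rho\ge\kappa^3$, which corresponds to many weak measurements in each correlation cell. In that range, Proposition 2.4 shows that a prior simulator reduces the dependence on $\kappa$ to its fourth root.

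The algorithms of section 2 have a small probability of failure. In contrast, the numbers reported in [14] are the exact error variances of a suboptimal estimator, so they are never too small. Call an algorithm *conservative* if $\hat\nu_i\ge\nu_i$ for every $i$, on every problem in the class and on every run. This guarantee rules out a logarithmic dependence on $l$.

**Theorem 3.2.** *For each even $l$, there is a problem in $\mathcal P(l,1,2)$ with the following property. Every run of a conservative algorithm that uses at most $10^{-5}l$ products reports $\hat\nu_i\ge1.04\,\nu_i$ for some $i$.*

## 4. Complexity analysis.

The proof of Theorem 3.1 hides a sign at each site. The sign moves a small amount of prior variance between a strongly correlated component and a weak white component, leaving the total unchanged. The data remove most of the first component and little of the second, so the error variances reveal the signs. To detect a sign in the first component, an algorithm must measure its variance to relative accuracy $\varepsilon/\kappa$. To detect it in the second, the algorithm must filter out a third component designed to make filtering expensive.

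We may assume that an algorithm makes exactly $k$ queries and that they are the orthonormal columns of $V=[v_1\ \cdots\ v_k]$. Write $P=I-VV^T$. Let $D_a$ be the diagonal matrix with diagonal $a$, and let $\operatorname{off}M$ be $M$ with its diagonal set to zero.

### 4.1. A family of estimation problems.

Under the hypotheses of Theorem 3.1, put
$$\varrho=\min\{\rho/100,\,5\kappa^3\},\qquad \tau=\frac1{\kappa\varrho},\qquad k=\lfloor c_0\tau^{-1/2}\varepsilon^{-2}\log l\rfloor,$$
$$r=\lceil l/\varrho\rceil,\qquad \eta=\frac{10^6\varepsilon}\kappa,\qquad \theta=\frac{2\eta r}l,\qquad s=\frac\tau{\sqrt l},\qquad \zeta=\frac{\log l}{\sqrt l}.$$
The absolute constant $c_0\le1/3$ is chosen in section 4.4, and $\varepsilon_0$ is chosen after it. Since $l\ge\varepsilon_0^{-30}$, we may take $l$ to exceed any absolute constant. All $o(\cdot)$ terms are uniform in the parameters. We have $\varrho\ge5$, $k\ge1$, $\eta\le1/16$, and

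$$2\cdot10^6\varepsilon\tau\le\theta\le4\cdot10^6\varepsilon\tau\le\tau,\qquad \kappa^{-2}\le\sqrt{5\tau},\qquad \tau^{-1}\le5l^{2/15},\qquad k\le l^{1/15}\log l. \tag{4.1}$$

Define the Chebyshev nodes of $[\tau,1]$, with multiplicities, by
$$\lambda_j=\frac{1+\tau}2-\frac{1-\tau}2\cos\frac{(2j-1)\pi}{2k},\qquad r_j=\Big\lceil\frac{l\tau^{3/2}}{k\lambda_j^2}\Big\rceil,\qquad \Sigma=\bigoplus_{j=1}^k\lambda_jI_{r_j}.$$
By (4.1), $r_j\ge l^{2/3}$. Gauss quadrature underestimates the integral of $1/\lambda$, whose even derivatives are positive. The arcsine mean of $1/\lambda$ on $[\tau,1]$ is $\tau^{-1/2}$, so $k^{-1}\sum_j\lambda_j^{-1}\le\tau^{-1/2}$. It follows that $\operatorname{tr}\Sigma\le2\tau l$ and that $\Sigma$ has order at most $2l$.

Draw the following independently:

- a uniform sign vector $\xi\in\{\pm1\}^l$;
- standard Gaussian matrices $H,H'$ of size $l\times r$ and $G$ of size $l\times\sum_jr_j$;
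- two $\mathrm{GOE}(s)$ matrices $Z,Z'$.

Set
$$X=\frac{(I+\eta D_\xi)H+H'}{\sqrt l},\qquad M=XX^T+\frac{G\Sigma G^T}l+Z-\theta D_\xi+8\tau I.$$
Given $\xi$, the entries in row $i$ of $X$ have variance $(2+\eta^2+2\eta\xi_i)/l$. The choice of $\theta$ therefore makes
$$\mathrm E[M_{ii}\mid\xi]=d:=(2+\eta^2)r/l+\operatorname{tr}\Sigma/l+8\tau$$
a deterministic constant. The estimation problem is

$$K=dI+\operatorname{off}(M+Z'),\qquad \Lambda_x=K/100,\qquad C=I,\qquad \Lambda_n=I/\kappa. \tag{4.2}$$

Let $\mathcal M$ be the set of symmetric matrices of norm at most $100$ whose diagonal entries are all within $\zeta$ of $d$.

**Proposition 4.1.** *With probability $1-o(1)$, the problem* (4.2) *lies in $\mathcal P(l,\kappa,\rho)$, the matrix $M$ lies in $\mathcal M$, and*
$$(1+\varepsilon)\nu_i<(1-\varepsilon)\nu_j\qquad\text{whenever }\xi_i=1,\ \xi_j=-1. \tag{4.3}$$

*Proof.* By (F1), (F2), and the Gaussian tail bound, the following hold for all $i$ with probability $1-o(1)$:
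$$\|G\|,\|H\|,\|H'\|\le3\sqrt l,\quad \|Z\|,\|Z'\|\le3\tau,\quad |M_{ii}-d|,\,|Z'_{ii}|\le\zeta,\quad \operatorname{tr}XX^T\ge r.$$
On this event $\|X\|\le9$. Since $2\zeta\le\tau$, we also have

$$K=XX^T+G\Sigma G^T/l+E,\qquad 0\preceq E\preceq16\tau I. \tag{4.4}$$

Thus $0\preceq K\preceq100I$ and $\|M\|\le100$. Together with $d/100\ge1/\rho$, this proves the first two claims.

Put $\sigma^2=100/\kappa$ and $R=(K+\sigma^2I)^{-1}$. Let $K_{-i}$ be $K$ without row and column $i$, and let $h_i$ be column $i$ without its diagonal entry. The Schur complement formula gives
$$100\nu_i=F(\psi_i),\qquad F(\psi)=\frac{\sigma^2\psi}{\sigma^2+\psi},\qquad \psi_i=d-h_i^T(K_{-i}+\sigma^2I)^{-1}h_i\ge0.$$

Condition on $\xi$, on the rows of $G,H,H'$ other than row $i$, and on $Z_{-i},Z'_{-i}$. Then $K_{-i}$ is fixed, and $h_i$ is centered Gaussian with covariance $(\Omega_i)_{-i}$, where
$$\Omega_i=\frac{2+\eta^2+2\eta\xi_i}{l}XX^T+\frac{G\Sigma^2G^T}{l^2}+2s^2I.$$
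The conditions $K_{-i}\succeq0$ and $\|(\Omega_i)_{-i}\|\lesssim1/l$ depend only on the conditioned variables, and they hold on the event above. Under them, the quadratic form in $\psi_i$ is a sum of at most $l$ independent Gaussian squares with weights $O(\kappa/l)$. By (F1), it differs from its conditional mean by more than $\kappa\zeta$ with probability $o(1/l)$.

The matrix $R$ differs from $(K_{-i}+\sigma^2I)^{-1}$, padded with zeros, by $Re_ie_i^TR/R_{ii}$. This difference has trace at most $\|R\|\le\kappa$, so the conditional mean is $\operatorname{tr}(R\Omega_i)+O(\kappa/l)$. Because $\kappa\zeta=o(\theta)$, with probability $1-o(1)$ we have, for all $i$,
$$\psi_i=\bar\psi-\gamma\xi_i+o(\theta),\qquad \gamma=\frac{2\eta}l\operatorname{tr}(X^TRX),$$
where $\bar\psi$ does not depend on $i$. From $R\succeq I/200$ we get $\gamma\ge\theta/200$. From $XX^T\preceq K$ we get $X^TRX\preceq I_r$, and so $\gamma\le\theta$. Hence all the $\psi_i$ are within $3\tau$ of one another, and $\psi_j-\psi_i\ge\theta/200$ for the pairs in (4.3).

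It remains to bound the size of the variances. The matrix $\sigma^2KR$ has diagonal entries $F(\psi_i)$ and is bounded above by both $\sigma^2I$ and $K$. Use the first bound on the range of $X$ and the second on its orthogonal complement. By (4.4),
$$\sum_iF(\psi_i)\le r\sigma^2+9\operatorname{tr}\Sigma+16\tau l\le234\tau l.$$
Since $F$ is 1-Lipschitz, $F(\psi_i)\le237\tau\le\sigma^2/2$ for every $i$. Thus every $\psi_i$ lies in $[0,\sigma^2]$, where $F'\ge1/4$. For the pairs in (4.3),
$$F(\psi_j)-F(\psi_i)\ge\theta/800>474\varepsilon\tau\ge\varepsilon\big(F(\psi_i)+F(\psi_j)\big).\qquad\square$$

### 4.2. Removing the known diagonal.

The matrix $K$ has an exactly known diagonal, while $M$ has a tractable distribution. We show that an algorithm for $K$ can be simulated with products with $M$, at a controlled loss in its probability of success.

Let $\mathbb O$ be the space of symmetric matrices with zero diagonal, with the Frobenius inner product. Let $\Pi_V$ project $\mathbb O$ onto the orthogonal complement of $\{E\in\mathbb O:EV=0\}$. For $E\in\mathbb O$, each of $EV$ and $\Pi_VE$ determines the other linearly.

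**Proposition 4.2.** *Let $V$ have at most $k$ orthonormal columns. There is a subspace $\mathcal L_V$ of the range of $\Pi_V$, of dimension at most $4k$, such that every symmetric $\Delta$ with $\Delta V=0$ and diagonal $a$ satisfies*
$$\operatorname{dist}(\Pi_V\operatorname{off}\Delta,\ \mathcal L_V)^2\le\min\{4k\|a\|_\infty^2,\ \|a\|_2^2\}.$$

*Proof.* Let $Q$ be the entrywise square of $P$. For any vector $b$, the matrix $PD_bP$ has diagonal $Qb$ and squared Frobenius norm $b^TQb$. Thus $0\preceq Q\preceq I$. Moreover,
$$\operatorname{tr}(I-Q)\le2\operatorname{tr}(I-P)\le2k,\qquad a^T(I-Q)a\le2\|D_aV\|_F^2\le2k\|a\|_\infty^2.$$

Let $\mathcal E$ be spanned by the eigenvectors of $Q$ with eigenvalues at least $1/2$. The trace bound gives $\dim\mathcal E^\perp\le4k$. Define
$$\mathcal L_V=\{\Pi_V\operatorname{off}\Delta':\ \Delta'\text{ symmetric},\ \Delta'V=0,\ \operatorname{diag}\Delta'\in\mathcal E^\perp\}.$$
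For such $\Delta'$, we have $(\operatorname{off}\Delta')V=-D_{\operatorname{diag}\Delta'}V$. So $\Pi_V\operatorname{off}\Delta'$ is a linear function of $\operatorname{diag}\Delta'$, and $\dim\mathcal L_V\le4k$.

Let $a_1$ be the projection of $a$ onto $\mathcal E$. Solve $Qb=a_1$ in $\mathcal E$, and put $\Delta_1=PD_bP$. Then $\Pi_V\operatorname{off}(\Delta-\Delta_1)\in\mathcal L_V$, and
$$\|\operatorname{off}\Delta_1\|_F^2=b^TQb-\|Qb\|^2=a_1^T(Q^{-1}-I)a_1.$$
On $\mathcal E$, the matrix $Q^{-1}-I$ is bounded above by both $2(I-Q)$ and $I$. These give the two bounds. □

**Proposition 4.3.** *For every $k$-product algorithm $\mathcal A$ that outputs a sign vector, there is a $k$-product algorithm $\mathcal B$ with the following property. For every fixed $M\in\mathcal M$ and every sign vector $\xi$,*
$$\mathrm P\{\mathcal B(M)=\xi\}\ge(401l)^{-4k^2}e^{-13k^2\zeta^2/s^2}\ \mathrm P\{\mathcal A(dI+\operatorname{off}(M+Z'))=\xi\}^2.$$

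*Proof.* Let $V_t$ hold the first $t$ queries, and write $\Pi_t=\Pi_{V_t}$. In a true run, the new information at step $t$ is $(\Pi_t-\Pi_{t-1})\operatorname{off}(M+Z')$. By (F3), this increment is conditionally Gaussian on the range of $\Pi_t-\Pi_{t-1}$. Its variance is $2s^2$ in each direction, and its mean is $(\Pi_t-\Pi_{t-1})\operatorname{off}M$.

The simulator $\mathcal B$ guesses this mean. When $\mathcal A$ asks for $v_t$, the simulator obtains $Mv_t$. It then finds the matrix $\hat M\in\mathcal M$ of least Frobenius norm with $\hat MV_t=MV_t$. Apply Proposition 4.2 to $M-\hat M$. It shows that $\Pi_t\operatorname{off}M$ is within $4\sqrt k\,\zeta$ of the set
$$\Pi_t\operatorname{off}\hat M+\{E\in\mathcal L_{V_t}:\|E\|_F\le200\sqrt l\}.$$
This set has a $\zeta$-net that can be listed, with repetitions, as $(401l)^{4k}$ points. Some listed point is within $5\sqrt k\,\zeta$ of $\Pi_t\operatorname{off}M$.

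The simulator picks a point uniformly from the list and draws the Gaussian increment with that point in place of $\operatorname{off}M$. It answers $dv_t+E_tv_t$, where $E_t$ is the sum of the increments so far. At the end it returns the output of $\mathcal A$.

Let $\mathrm P$ be the law of the true run. Let $\mathrm P_*$ be the law of the simulated run in which the first sufficiently close listed point is always chosen. The law of the actual simulation is at least $(401l)^{-4k^2}\mathrm P_*$. At each step, the conditional likelihood ratio of $\mathrm P$ to $\mathrm P_*$ has second moment at most $\exp(25k\zeta^2/(2s^2))$. Therefore $\mathrm E_*(d\mathrm P/d\mathrm P_*)^2\le\exp(13k^2\zeta^2/s^2)$, and the Cauchy–Schwarz inequality completes the proof. □

### 4.3. Bounds on adaptive filtering.

A polynomial filter needs degree about $\tau^{-1/2}$ to separate $0$ from $[\tau,1]$. The next two propositions show that this cost cannot be shared. With $k$ products, an algorithm suppresses $G\Sigma G^T$ in only $O(k\sqrt\tau)$ directions.

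**Proposition 4.4.** *For a real strictly upper triangular $k\times k$ matrix $A$, let*
$$T=\frac1k\sum_{j=1}^k(I-\lambda_jA)^{-T}(I-\lambda_jA)^{-1}.$$
*Then $\operatorname{tr}(I+T/\sqrt\tau)^{-1}\le21k\sqrt\tau$.*

*Proof.* Write $\lambda=\alpha-\beta(z+z^{-1})$, with $\alpha=(1+\tau)/2$ and $\beta=(1-\tau)/4$. The nodes correspond to points $z$ on the unit circle. The value $\lambda=0$ corresponds to $z=q:=(1-\sqrt\tau)/(1+\sqrt\tau)$.

Since $A$ is nilpotent, inverting the power series $b/(1+b^2)$ gives a polynomial $B$ in $A$, without constant term, such that
$$B(I+B^2)^{-1}=-\beta A(I-\alpha A)^{-1}.$$
It follows that $I-\lambda A=(I-\alpha A)(I+B^2)^{-1}(I-zB)(I-z^{-1}B)$. Define
$$\Psi(z)=(I-zB)^{-1}+(I-z^{-1}B)^{-1}-I=I+\sum_{m=1}^{k-1}(z^m+z^{-m})B^m.$$
This equals $(I-B^2)(I-zB)^{-1}(I-z^{-1}B)^{-1}$. Thus $(I-\lambda A)^{-1}$ is $\Psi(z)$ times a constant matrix, and setting $z=q$ identifies that matrix as $\Psi(q)^{-1}$.

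Let $Y=\sum_{m\ge0}(B^m)^TB^m$. By discrete orthogonality of cosines, the average of $\Psi^T\Psi$ over the nodes is $2Y-I\succeq Y$. For real $z$, put $N_z=(I-zB)^TY(I-zB)$. Then

$$T^{-1}\preceq\Psi(q)Y^{-1}\Psi(q)^T\preceq3\big(N_q^{-1}+N_{1/q}^{-1}+N_0^{-1}\big). \tag{4.5}$$

The Stein equation $B^TYB=Y-I$ yields an identity familiar from the theory of all-pass systems:
$$N_z+(z^2-1)I=(zI-B)^TY(zI-B).$$
Since $B$ is nilpotent, it follows for $z\ne0$ that $I+(z^2-1)N_z^{-1}$ is positive definite with determinant $z^{2k}$. Taking $z=1/q$ and $z=q$ gives
$$\log\det\big(I+(q^{-2}-1)N_{1/q}^{-1}\big)=2k\log(1/q),\qquad (1-q^2)\operatorname{tr}N_q^{-1}\le2k\log(1/q).$$
Also, $\operatorname{tr}N_0^{-1}\le k$.

Because $\tau\le1/5$, we have $q^{-2}-1\ge3\sqrt\tau$, $1-q^2\ge\sqrt\tau$, and $\log(1/q)\le2.2\sqrt\tau$. The function $\log\det(I+\cdot)$ is monotone and subadditive on positive semidefinite matrices, and it is bounded by the trace. Hence (4.5) gives
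$$\operatorname{tr}(I+T/\sqrt\tau)^{-1}\le\log\det(I+\sqrt\tau\,T^{-1})\le8k\log(1/q)+3k\sqrt\tau\le21k\sqrt\tau.\qquad\square$$

**Proposition 4.5.** *Let $V$ hold the queries of any $k$-product algorithm run on $M$. Put $W=\Sigma G^TV/l$ and $S=(W^TW+s^2I)^{-1}$. Except with probability $k\exp(-l^{2/3}/32)$,*
$$\operatorname{tr}S\le84k\sqrt\tau/s^2. \tag{4.6}$$

*Proof.* Condition on all the randomness other than $G$. Write $U=G^TV$, and let $u_t,w_t$ be the columns of $U,W$. The query $v_t$ is determined by the earlier observations $G^Tv_i$ and $Gw_i$, and it is orthogonal to the earlier $v_i$. By (F3), the component of $u_t$ orthogonal to $w_1,\dots,w_{t-1}$ is conditionally standard Gaussian.

Complete this component with an independent standard Gaussian vector in the span of $w_1,\dots,w_{t-1}$. The completed vectors are the columns of a standard Gaussian matrix $\Gamma$. Column $t$ of $U-\Gamma$ lies in the span of $\Sigma u_1,\dots,\Sigma u_{t-1}$. Thus $U=\Gamma+\Sigma UA$ for some strictly upper triangular $A$. In the block of rows belonging to $\lambda_j$, this reads $U_j=\Gamma_j(I-\lambda_jA)^{-1}$.

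By (F2), $\Gamma_j^T\Gamma_j\succeq r_jI/4$ for all $j$, except with the stated probability. On that event,
$$W^TW=\frac1{l^2}\sum_j\lambda_j^2U_j^TU_j\succeq\frac{\tau^{3/2}}{4l}T=\frac{s^2}{4\sqrt\tau}T.$$
Proposition 4.4 holds for every $A$, including one that depends on $\Gamma$, and it gives (4.6). □

### 4.4. Information about the signs.

**Proposition 4.6.** *If $c_0$ is a sufficiently small absolute constant, every algorithm using $k$ products with $M$ outputs $\xi$ with probability at most $e^{-\sqrt l}$.*

*Proof.* Fix the algorithm's random choices and the matrix $H$. We may assume $\|H\|\le3\sqrt l$, at a cost of $e^{-l/2}$ in probability. Put
$$g=(G,\tilde H,\tilde Z)=(G,\ H'+\eta D_\xi H,\ Z-\theta D_\xi),\qquad |g|^2=\|G\|_F^2+\|\tilde H\|_F^2+\frac{\|\tilde Z\|_F^2}{2s^2}.$$
In this norm and given $\xi$, we have $g\sim N(\mathcal T\xi,I)$, where $\mathcal Ta=(0,\eta D_aH,-\theta D_a)$. The matrix $M$ is a function of $g$ alone.

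For each query, record in order

$$G^Tv_t,\qquad Gw_t+\tilde Zv_t,\qquad \tilde H^Tv_t,\qquad \tilde Hw_t', \tag{4.7}$$

where $w_t=\Sigma G^Tv_t/l$ and $w_t'=X^Tv_t$. These observations determine $Mv_t$. Each is linear in $g$, with coefficients determined by the earlier ones. Let $\Pi$ project onto the span of all the recorded functionals, and define $\mathcal I(a)=|\Pi\mathcal Ta|^2$.

For $a\in\mathbb R^l$, let $\mathrm P_a$ be the law of the record when $g\sim N(\mathcal Ta,I)$. By (F3), its density relative to $\mathrm P_0$ is $f_a=\exp(\langle\Pi g,\mathcal Ta\rangle-\mathcal I(a)/2)$. Hence $f_a^2=f_{a+h}f_{a-h}e^{\mathcal I(h)}$. By the Cauchy–Schwarz inequality, every set $\mathcal F$ of records satisfies

$$\mathrm P_a\big(\mathcal F\cap\{\mathcal I(h)\le L\}\big)\le e^{L/2}\,\mathrm P_{a+h}(\mathcal F)^{1/2}. \tag{4.8}$$

We next bound $\mathcal I(a)$. Hold the coefficients in (4.7) fixed. Then $\mathcal I(a)\le|\dot g|^2$ for any triple $\dot g=(\dot G,\dot H,\dot Z)$ on which the functionals take the same values as on $\mathcal Ta$. Let $P'$ project onto the span of the $w_t'$. With $S$ as in Proposition 4.5, put $\Delta=-\theta D_a$ and $\Phi=P\Delta VS$, and choose
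$$\dot G=\Phi W^T,\qquad \dot Z=s^2(\Phi V^T+V\Phi^T)+VV^T\Delta VV^T,$$
$$\dot H=\eta\,(VV^TD_aH+PD_aHP').$$
Then $\dot G^TV=0$ and $\dot GW+\dot ZV=\Delta V$. Also, $V^T\dot H=\eta V^TD_aH$ and $\dot HP'=\eta D_aHP'$. The triple is therefore admissible. Its first and third parts contribute
$$\|\dot G\|_F^2+\frac{\|\dot Z\|_F^2}{2s^2}=\operatorname{tr}(P\Delta VSV^T\Delta P)+\frac{\|V^T\Delta V\|_F^2}{2s^2}.$$
Write $\ell_i=\|V^Te_i\|^2$, so that $\sum_i\ell_i=k$. Using $\theta^2/s^2\le l$, we obtain

$$\mathcal I(a)\le\sum_i\omega_ia_i^2+\frac l2\Big(\sum_i\ell_i|a_i|\Big)^2, \tag{4.9}$$

where
$$\omega_i=\theta^2(VSV^T)_{ii}+\eta^2\big(\|H\|^2\ell_i+\|P'H^Te_i\|^2\big).$$
When (4.6) holds, (4.1) gives
$$\sum_i\omega_i\le\theta^2\operatorname{tr}S+18\eta^2lk\lesssim\varepsilon^2lk\,(\sqrt\tau+\kappa^{-2})\lesssim c_0\,l\log l.$$
The two terms in parentheses produce the two branches of (3.1). Fix $c_0$ so that $\sum_i\omega_i\le(l\log l)/100$.

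Finally, choose an independent uniform set $\mathcal J$ of $p=\lceil\sqrt l\,\rceil$ sites. Let $\xi'$ be $\xi$ with the signs in $\mathcal J$ reversed. Given $\xi$ and a record satisfying (4.6), Markov's inequality shows that, with probability at least $1/2$,
$$\sum_{i\in\mathcal J}\omega_i\le\frac{p\log l}{25}\qquad\text{and}\qquad\sum_{i\in\mathcal J}\ell_i\le\frac{4pk}l.$$
In that case (4.9) gives
$$\mathcal I(\xi'-\xi)\le\tfrac4{25}p\log l+O(k^2)\le L:=\tfrac14p\log l.$$

Given $\xi'$, the vector $\xi$ is uniform on $\binom lp$ points. The average of $\mathrm P_{\xi'}\{\text{output}=\xi\}$ is therefore at most $\binom lp^{-1}\le(2/\sqrt l)^p$. Apply (4.8) with $a=\xi$ and $h=\xi'-\xi$, average over $\xi$ and $\mathcal J$, and use Jensen's inequality. The result is
$$\mathrm P\{\text{output}=\xi\text{ and (4.6) holds}\}\le2e^{L/2}(2/\sqrt l)^{p/2}=2\,(2l^{-1/4})^{p/2}.$$
After adding the exceptional probabilities $e^{-l/2}$ and $k\exp(-l^{2/3}/32)$, the total is below $e^{-\sqrt l}$ for large $l$. □

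### 4.5. Proof of Theorem 3.1.

*Proof.* Propositions 2.2 and 2.4 give the upper bound.

Suppose that $k$ products suffice, with $k$ as in section 4.1. Run the algorithm on (4.2), stopping it after $k$ products if the problem falls outside the class. Apart from the products, its inputs are deterministic. By Proposition 4.1, with probability at least $1/2$, we have $M\in\mathcal M$ and every site with $\xi_i=1$ receives a smaller output than every site with $\xi_j=-1$. Sort the outputs and guess the number of positive signs uniformly from $\{0,\dots,l\}$. This defines an algorithm $\mathcal A$ with
$$\mathrm P\{\mathcal A(K)=\xi,\ M\in\mathcal M\}\ge\frac1{2(l+1)}.$$

Apply Proposition 4.3 conditionally on $(M,\xi)$, and then use Jensen's inequality. By (4.1), $k^2\zeta^2/s^2=k^2\tau^{-2}\log^2l\lesssim l^{2/5}\log^4l$. Therefore
$$\mathrm P\{\mathcal B(M)=\xi\}\ge\exp\big(-O(l^{2/5}\log^4l)\big).$$
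For large $l$, this contradicts Proposition 4.6. Hence $k^*>c_0\tau^{-1/2}\varepsilon^{-2}\log l$. The theorem follows because $\tau^{-1/2}\ge\frac1{10}\min\{\kappa^2,\sqrt{\kappa\rho}\}$. □

### 4.6. Proof of Theorem 3.2.

*Proof.* For $1\le j\le l/2$, let $E_j=e_{2j-1}e_{2j}^T+e_{2j}e_{2j-1}^T$. Take $C=\Lambda_n=I$ and $\Lambda_x=\frac12I+\frac14\sum_jE_j$. Every error variance equals $11/35$. Fix a run, and let $V$ hold its $k\le10^{-5}l$ queries.

Apply Proposition 4.2 to $PE_jP$. Since $E_j$ has zero diagonal,
$$\operatorname{dist}(\Pi_VE_j,\mathcal L_V)\le\|\operatorname{diag}(E_j-PE_jP)\|_2+\|\operatorname{off}(E_j-PE_jP)\|_F.$$
The square of the right side is at most $2\|E_j-PE_jP\|_F^2\le4\|E_jV\|_F^2$, and these bounds sum to $4k$. The $E_j$ are orthogonal with squared norm $2$, so the squared norms of their projections onto $\mathcal L_V$ sum to at most $8k$. Thus $\sum_j\|\Pi_VE_j\|_F^2\le12k$, and some $j$ has $\|\Pi_VE_j\|_F\le1/50$.

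For that $j$, put $\Lambda_x'=\Lambda_x-\frac14(E_j-\Pi_VE_j)$. This matrix has the same diagonal and the same products with $V$ as $\Lambda_x$. It is within $1/200$ in norm of $\Lambda_x-\frac14E_j$, so it defines a problem in $\mathcal P(l,1,2)$.

Under $\Lambda_x-\frac14E_j$, the error variance at site $2j$ is $1/3$. The map $\Lambda\mapsto I-(I+\Lambda)^{-1}$ is 1-Lipschitz on positive semidefinite matrices, so under $\Lambda_x'$ that variance is at least $1/3-1/200$. The same run occurs on $\Lambda_x'$. A conservative algorithm must therefore report
$$\hat\nu_{2j}\ge\frac13-\frac1{200}>1.04\cdot\frac{11}{35}.\qquad\square$$

## 5. Conclusion.

These results describe how far Krylov subspace estimation can be improved, in the worst case, using only prior variances and covariance products. If the variances must never be underestimated, the number of products remains proportional to the dimension. If a small failure probability is allowed, it falls to order $\min\{\kappa^2,\sqrt{\kappa\rho}\}\,\varepsilon^{-2}\log l$. Under the hypotheses of Theorem 3.1, it can fall no further.

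The constants and the exponent $30$ were not optimized, and the complexity in smaller dimensions remains open. There, low-rank methods such as that of [14] can cost less than either algorithm of section 2. The priors in (4.2) have constant variance but are not stationary, so Theorem 3.1 does not restrict methods that exploit a known Fourier or Markov structure.
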